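# A Short Termination Proof for Compositional Automata Learning through Alphabet Refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional automata learning infers the components of a concurrent system from queries about the whole. Henry, Mousavi, Neele and Sammartino give an algorithm that also discovers the component alphabets. Their main theorem states that it terminates with a correct model. We give a short, self-contained proof, after two amendments to the pseudo-code: prefixes known to be positive are recorded, and the learners backtrack together. The amendments correct actual failures, since the theorem is false for the pseudo-code as printed. Omitting either one allows an infinite run on a system with at most four states. With both, the theorem holds for every finite system, every Teacher that returns shortest counter-examples, and every resolution of the algorithm's choices.

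## 1. Introduction

Active automata learning [Ang87] builds a model of a black-box system by experimenting with it, and is now a common tool for analysing protocols and legacy software [Vaa17]. Its cost grows with the number of states, which for a concurrent system can be exponential in the number of components. Neele and Sammartino [NS23] therefore run one learner per component. Henry, Mousavi, Neele and Sammartino [HMNS25a, HMNS25b] remove the need to know the component alphabets in advance.

Their main theorem [HMNS25b, Theorem 7.3] asserts termination and correctness. Termination is the difficult part, because a trace that the system rejects may be blamed on the wrong component. Their argument first treats a correct decomposition: it argues that every such mistake is repaired and that the learners converge one after another. It then develops an order theory of counter-examples to decompositions, and combines the two.

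In this paper we replace that argument by one observation. Suppose a learner's table only grows, and its hypotheses are refuted infinitely often. If the table is truthful, the hypotheses have bounded size. If it is not, the counter-examples have bounded length. Both cases are impossible, since neither hypotheses nor counter-examples can repeat.

We do not prove the theorem for the unchanged pseudo-code, because that statement is false. Our contributions are the following.

- We state two small amendments to the algorithm (Section 4.3). They add no assumption on the system or the Teacher, and restrict none of the algorithm's choices.
- We prove the theorem for the amended algorithm from first principles (Sections 5 and 6). The proof does not need local membership answers to be sound, local hypotheses to converge, or the decomposition to be correct. It uses no order on counter-examples.
- We show that neither amendment can be omitted (Section 7). The proof of the theorem does not depend on that section.

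## 2. Related Work

The algorithm and its terminology come from [NS23, HMNS25a, HMNS25b]. We follow the numbering of the extended account [HMNS25b], and reuse three of its ideas with direct proofs. Our Lemma 4.2 is its Corollary 6.3. The growth of distributions in our Lemma 6.1 is part of its Corollary 6.16. Its Lemma 5.9 observes that a trace exposing a wrong table entry bounds the length of later counter-examples.

Learning with unknown answers was studied by Grinchtein, Leucker and Piterman [GLP06] and by Leucker and Neider [LN12]. For truthful data, it is standard that minimal consistent hypotheses are bounded in size and never repeat; see [LN12, NT16]. The idea goes back to identification by enumeration [Gol67]. Returning several processes to a common checkpoint is likewise familiar from distributed systems [KT87].

Chen, Liu and Zhang [CLZ26] extend [NS23] to timed systems with known alphabets, with a guarantee that is conditional on termination. Their Adapter already records the prefixes of negative counter-examples, which is our first amendment. They also fill tables by conventions similar to those we use below.

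## 3. Preliminaries

**Notation and terminology.** Fix a finite alphabet $\Sigma$. A *distribution* is a set $\Omega=\{\Sigma_1,\dots,\Sigma_n\}$ of alphabets with union $\Sigma$. The *projection* $\pi_i(\sigma)$ erases from a trace $\sigma\in\Sigma^*$ all symbols outside $\Sigma_i$. The *product* of languages $K_i\subseteq\Sigma_i^*$ is
$$\{\sigma\in\Sigma^*\mid \pi_i(\sigma)\in K_i\text{ for all } i\}.$$

### 3.1. Labeled Transition Systems and their Languages

All labeled transition systems (LTSs) are finite and deterministic. An LTS $H$ *accepts* the traces it can perform from its initial state. These form a prefix-closed language $\mathcal L(H)$ containing $\epsilon$. The language of a parallel composition $H_1\parallel\dots\parallel H_n$ is the product of the $\mathcal L(H_i)$.

We write $L$ for the language of the system under learning. By the subset construction, each $\pi_i(L)$ is also the language of an LTS.

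### 3.2. Active Automata Learning

The Teacher answers *membership queries* "is $\sigma\in L$?" and *equivalence queries* "is $\mathcal L(H)=L$?". It refutes a wrong hypothesis $H$ with a *counter-example*, a trace in exactly one of the two languages. The counter-example is *positive* if it lies in $L$, and *negative* otherwise.

As in [HMNS25b], the Teacher returns a shortest counter-example. It is non-empty, and by prefix-closure and minimality,
$$\text{its proper prefixes lie in both } L \text{ and } \mathcal L(H). \tag{1}$$

## 4. Foundation and Overview of the Algorithm

### 4.1. Observations and Distributions

The *observations* $\mathsf{Obs}$ consist of two growing finite sets $\mathsf{Obs}^+\subseteq L$ and $\mathsf{Obs}^-\subseteq\Sigma^*\setminus L$. They record the Teacher's membership answers and counter-examples, and $\epsilon\in\mathsf{Obs}^+$ from the start. We put $P_i=\pi_i(\mathsf{Obs}^+)$.

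**Definition 4.1 (Modeling the observations).** We write $\Omega\models\mathsf{Obs}$ if some product language over $\Omega$ contains $\mathsf{Obs}^+$ and is disjoint from $\mathsf{Obs}^-$.

**Lemma 4.2.** *$\Omega\not\models\mathsf{Obs}$ if and only if some $\sigma\in\mathsf{Obs}^-$ satisfies $\pi_i(\sigma)\in P_i$ for all $i$.*

*Proof.* The product of the $P_i$ is the least product language containing $\mathsf{Obs}^+$. ∎

**Definition 4.3 (Discrepancy).** A *counter-example to $\Omega$* consists of $\sigma\in\mathsf{Obs}^-$ and $\tau_1,\dots,\tau_n\in\mathsf{Obs}^+$ with $\pi_i(\sigma)=\pi_i(\tau_i)$ for all $i$. A *discrepancy* for it is a set $\delta\subseteq\Sigma$ that contains, for each $i$, one of the following:

- a symbol that occurs a different number of times in $\sigma$ and $\tau_i$;
- two symbols, each occurring equally often in $\sigma$ and $\tau_i$, that are interleaved differently in the two traces.

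### 4.2. The Algorithm

We restate Algorithms 1–3 of [HMNS25b]. Every choice left open below is arbitrary.

**The Adapter.** When learner $i$ asks about $w\in\Sigma_i^*$, the Adapter looks for a trace $\rho$ with $\pi_i(\rho)=w$ and $\pi_j(\rho)\in P_j$ for all $j\ne i$. It returns the Teacher's answer on one such $\rho$, or *unknown* if there is none.

The Adapter also forwards counter-examples $\sigma$. If $\sigma$ is negative, it sends $(\pi_i(\sigma),-)$ to each learner $i$ whose alphabet contains the last symbol of $\sigma$. If $\sigma$ is positive, it sends $(\pi_i(\sigma),+)$ to each learner $i$ whose hypothesis rejects $\pi_i(\sigma)$. By (1), the alphabets of these learners also contain the last symbol.

**The local learners.** Learner $i$ keeps a *table* $(S,E,T_i)$, where $S,E\subseteq\Sigma_i^*$ are finite and $T_i$ is a partial map from $\Sigma_i^*$ to $\{+,-\}$. Two traces are *compatible*, written $s\approx s'$, if there is no $e\in E$ for which $T_i(se)$ and $T_i(s'e)$ are defined and different.

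The pseudo-code leaves the writing of entries implicit, and we read it according to Sections 5.2 and 5.4 of [HMNS25b]. Only undefined entries are written. A new $+$ is propagated to all prefixes, and a new $-$ to all extensions. To *fill* the table, the learner asks the Adapter about each undefined entry in $(S\cup S\Sigma_i)E$ and writes the answers other than *unknown*.

To *process* $(w,b)$, the learner writes $b$ at $w$, adds the prefixes of $w$ to $S$, and fills the table. It then applies the following steps as long as possible, filling the table after each.

- **Consistency.** If $s\approx s'$ in $S$, and $T_i(sae)$ and $T_i(s'ae)$ are defined and different for some $a\in\Sigma_i$ and $e\in E$, add $ae$ to $E$.
- **Closedness.** If $sa\in S\Sigma_i$ is compatible with no element of $S$, add $sa$ to $S$.

Its hypothesis $H_i$ is any LTS with the fewest states that agrees with $T_i$. A new learner has $S=E=\{\epsilon\}$ and no entries, and processes $(\epsilon,+)$.

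A learner processes each pair it receives, with one exception. If it receives $(w,+)$ while $T_i(w)=-$, it *backtracks*: it restores the table it had before processing $(w,-)$, and processes $(w,+)$ there.

**The Orchestrator.** It starts with the distribution into singletons. In each round it submits $H_1\parallel\dots\parallel H_n$ to the Teacher, and stops if the answer is yes. Otherwise it records the counter-example and tests whether $\Omega\models\mathsf{Obs}$.

- If so, the counter-example is *local*, and the Adapter forwards it.
- If not, it is *global*. While $\Omega\not\models\mathsf{Obs}$, the Orchestrator performs a *refinement step*: it picks one or more counter-examples to $\Omega$ and adds to $\Omega$ a discrepancy for each. It may then *optimize* $\Omega$, replacing it by any distribution in which every old alphabet is contained in a new one. Finally, it starts new learners.

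### 4.3. Two Amendments

**(A) Prefixes are recorded.** The proper prefixes of every counter-example and of every positive observation are added to $\mathsf{Obs}^+$. By (1) and prefix-closure they lie in $L$, so this costs no query.

**(B) The learners backtrack together.** When one learner returns to an earlier round, so do the others.

To make (B) precise, the learners share a stack of tuples of tables, whose top is the current tuple. Level $0$ holds the tables of the newly started learners. A local counter-example that causes no backtracking pushes the resulting tuple.

Otherwise, choose any learner $i$ that has to backtrack, say on $w$. Let $d+1$ be the lowest level at which $T_i(w)=-$, and discard all higher levels. In level $d+1$, replace the table of learner $i$ by the result of processing $(w,+)$ in its table of level $d$. The other learners resume from their tables of level $d+1$, unchanged. Thus learner $i$ acts exactly as in the original algorithm. The observations are never rolled back.

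## 5. Local Learners and The Adapter

We first check that every round can be completed. Two invariants are immediate from the construction. Each table on the stack extends the corresponding table one level below. Moreover, since $P_i$ is prefix-closed by (A),
$$T_i(w)=+\quad\text{implies}\quad w\in P_i\subseteq\pi_i(L). \tag{2}$$
Only negative entries can therefore be wrong.

**Lemma 5.1.** *Whatever the Adapter answers, processing a pair terminates and yields a hypothesis.*

*Proof.* Incompatible traces stay incompatible during processing. A consistency step decreases the number of compatible pairs of distinct elements of $S$, and a closedness step does not increase it. So there are finitely many consistency steps. After the last one, $E$ is fixed and the traces added to $S$ are pairwise incompatible, so there are at most $2^{|E|}$ of them.

Propagation never causes a conflict, since an undefined trace has no negative prefix and no positive extension. The positive entries form a finite prefix-closed set, whose prefix tree is an LTS agreeing with $T_i$. Hence a smallest such LTS exists. ∎

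**Lemma 5.2.** *If learner $i$ has to backtrack on $w$, then the entry $T_i(w)=-$ was written as the label of a received pair $(w,-)$.*

*Proof.* Here $w$ is the projection of a positive local counter-example, so $w\in P_i$ and $\Omega\models\mathsf{Obs}$. By (1), $H_i$ accepts all proper prefixes of $w$, so the entry was not propagated from one of them.

Suppose the entry came from a membership query $\rho$. Then $\rho\in\mathsf{Obs}^-$, $\pi_i(\rho)=w\in P_i$, and $\pi_j(\rho)\in P_j$ for $j\neq i$. This contradicts Lemma 4.2. ∎

In particular, (B) is well defined: the level it modifies was pushed by a negative counter-example $\sigma$ with $\pi_i(\sigma)=w$.

## 6. The Orchestrator

**Lemma 6.1.** *A refinement step is possible whenever $\Omega\not\models\mathsf{Obs}$, and a run contains at most $2^{|\Sigma|}$ such steps.*

*Proof.* Lemma 4.2 provides a counter-example to $\Omega$. For any such counter-example, $\sigma\ne\tau_i$ for all $i$, so $\Sigma$ itself is a discrepancy.

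For every discrepancy $\delta$ and every $i$, the traces $\sigma$ and $\tau_i$ have different projections on $\delta$ but equal projections on $\Sigma_i$. Hence $\delta\not\subseteq\Sigma_i$. Each step thus enlarges the family $\{X\subseteq\Sigma\mid X\subseteq\Sigma_i\text{ for some }i\}$, and optimization never shrinks it. ∎

We can now prove the main theorem.

**Theorem 6.2.** *With amendments (A) and (B), every run of the Orchestrator, the Adapter and the local learners terminates, and on termination $\mathcal L(H_1\parallel\dots\parallel H_n)=L$.*

*Proof.* The algorithm stops only when the Teacher confirms this equality. Suppose a run does not stop. By Lemmas 5.1, 5.2 and 6.1, it has infinitely many rounds, and from some point on $\Omega$ is fixed and every counter-example is local. We consider this part of the run.

*Step 1: every level of the stack reaches a final value.* Level $0$ never changes. Suppose level $d$ has just reached its final value, so it is on top and no level up to $d$ changes again. Let $H^d=H^d_1\parallel\dots\parallel H^d_n$ be the hypothesis then submitted, and let $\sigma_d$ be the counter-example returned.

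Backtracking now would change a level up to $d$, so $\sigma_d$ pushes level $d+1$. For the same reason, this level is never discarded. Each learner $i$ replaces its table in this level at most once, because by Lemma 5.2 doing so turns its entry at $\pi_i(\sigma_d)$ from $-$ to $+$. Hence level $d+1$ also reaches a final value.

We write $T_i^0\subseteq T_i^1\subseteq\cdots$ for the final tables of learner $i$. By construction, $H_i^d$ is a smallest LTS agreeing with $T_i^d$.

*Step 2: for each $d$, some $H_i^d$ disagrees with the entry of $T_i^{d+1}$ at $\pi_i(\sigma_d)$.* If $\sigma_d$ is positive, some $H_i^d$ rejects $\pi_i(\sigma_d)$, and learner $i$ writes $+$ there.

If $\sigma_d=\sigma'a$ is negative, consider a round after level $d+1$ has become final. By Lemma 4.2, there is then an $i$ with $\pi_i(\sigma_d)\notin P_i$. Since $\sigma'\in\mathsf{Obs}^+$ by (A), we have $a\in\Sigma_i$. So learner $i$ received $\pi_i(\sigma_d)$, and $T_i^{d+1}$ is defined there. By (2) the entry is $-$, whereas $H_i^d$ accepts $\pi_i(\sigma_d)$.

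*Step 3: this cannot happen infinitely often.* Some learner $i$ satisfies Step 2 for all $d$ in an infinite set $D$. Put $w_d=\pi_i(\sigma_d)$. For $d<e$ in $D$, the hypothesis $H_i^e$ agrees with the entry at $w_d$, while $H_i^d$ disagrees with it and $H_i^e$ disagrees with the entry at $w_e$. Hence, for $d\in D$, the languages $\mathcal L(H_i^d)$ are pairwise distinct, and so are the traces $w_d$. There are two cases.

- *Every $T_i^d$ agrees with $\pi_i(L)$.* By minimality, no $H_i^d$ has more states than a fixed LTS for $\pi_i(L)$. So there are only finitely many languages $\mathcal L(H_i^d)$.
- *Some $T_i^d$ disagrees with $\pi_i(L)$.* By (2), $T_i^d(\pi_i(\tau))=-$ for some $\tau\in L$. Then $\tau$ is a counter-example to every $H^e$ with $e\ge d$, so $|w_e|\le|\sigma_e|\le|\tau|$. So there are only finitely many traces $w_e$.

Both cases contradict the fact that $D$ is infinite. ∎

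**Remark 6.3.** Amendment (B) serves only to obtain the growing tables of Step 1. Under the original backtracking rule, Steps 2 and 3 apply to the successive tables after the last refinement and the last backtrack. So with (A) alone, every run that backtracks finitely often terminates.

## 7. Necessity of the Amendments

The two examples below concern the algorithm as described in [HMNS25b]. We make no claim about its implementation.

### 7.1. Omitting Amendment (A)

**Example 7.1.** Let $L\subseteq\{a,b\}^*$ consist of the traces with no $a$ after the second $b$. This is the language of a three-state LTS.

On the distribution $\{\{a\},\{b\}\}$, the initial membership queries contain at most one $b$ and are all answered positively. The hypotheses are $a^*$ and $b^*$, and the unique shortest counter-example is $bba$. It is local, because the product of $a^*$ and $\{\epsilon,b\}$ agrees with all observations.

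Only the learner for $\{a\}$ is informed, and it receives $(a,-)$. Its entry at $a$ is already $+$, and its further queries again contain at most one $b$. It proposes $a^*$ again, and the round repeats forever.

Allowing the learner to overwrite the entry would not help. It would propose $\{\epsilon\}$, receive $(a,+)$, backtrack, and return to $a^*$. Thus no run of the printed algorithm terminates on this system, with or without (B).

### 7.2. Omitting Amendment (B)

We now assume (A), but let each learner backtrack on its own. In the following run, two learners take turns misleading each other.

**Example 7.2.** Let $\Sigma_1=\{a,b,c,x\}$ and $\Sigma_2=\{a,b,c,y\}$. The system is $M_1\parallel M_2$, where each $M_i$ has an initial state $r$ and one further state $u$.

- In $M_1$, state $r$ loops on $b,c$, there is a transition $r\xrightarrow{x}u$, and $u$ loops on $a,b,c$.
- In $M_2$, state $r$ loops on $a,c$, there is a transition $r\xrightarrow{y}u$, and $u$ loops on $a,b,c,y$.

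For $k\ge1$, unroll $r$ into a chain $q_0\xrightarrow{c}\cdots\xrightarrow{c}q_k$ with a $c$-loop on $q_k$. Each $q_j$ inherits the other loop of $r$ and its transition to $u$. We use the following hypotheses.

- $A_k$ is the unrolled $M_1$ without the $b$-loop on $q_k$. Adding $q_k\xrightarrow{a}u$ gives $A_k'$.
- $B_k$ is the unrolled $M_2$ without the $a$-loop on $q_k$. Redirecting the $c$-loop on $q_k$ to $u$ gives $B_k'$.
- $M_2'$ is $M_2$ with the $c$-loop on $r$ redirected to $u$.

On the singleton distribution, let the Adapter ask each query without interleaving. The first hypothesis is $\{c,x,y\}^*$. The Teacher returns $xa$, which is global because $a\in\mathsf{Obs}^-$. The Orchestrator adds the discrepancy $\{a,x\}$ and optimizes to $\{\Sigma_1,\Sigma_2\}$. As $L$ is a product over this distribution, all later counter-examples are local.

The run continues with rows 1–3 below, and then repeats rows 4–7 for $k=1,2,\dots$

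| Row | $H_1$ | $H_2$ | Counter-example | Effect |
|---|---|---|---|---|
| 1 | $\{b,c,x\}^*$ | $\{a,c,y\}^*$ | $(xa,+)$ | learner 1 processes it |
| 2 | $M_1$ | $\{a,c,y\}^*$ | $(yb,+)$ | learner 2 processes it |
| 3 | $M_1$ | $M_2'$ | $(cb,-)$ | both process it; wrong for learner 1 |
| 4 | $A_k'$ | $M_2$ | $(c^ka,-)$ | both process it; wrong for learner 2 |
| 5 | $A_k$ | $B_k'$ | $(yc^kb,+)$ | learner 1 backtracks on $c^kb$ |
| 6 | $M_1$ | $B_k'$ | $(c^{k+1}b,-)$ | both process it; wrong for learner 1 |
| 7 | $A_{k+1}'$ | $B_k$ | $(xc^ka,+)$ | learner 2 backtracks on $c^ka$ |

We check that this is a legal run.

*The counter-examples are shortest.* In rows 1–3 the composite hypothesis is correct on traces of length at most one. In rows 4–7 it can err only on traces in which an $a$ or a $b$ follows at least $k$ occurrences of $c$. The shortest such traces are $c^ka$ and $c^kb$, and both are correctly rejected in rows 5–7.

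*The hypotheses agree with the tables.* Call the projection of a trace on $\{a,b,c\}$ its *shadow*, and call a shadow *known* if it belongs to a positive observation. The Adapter answers a query of learner $i$ exactly when its shadow is known, and then answers according to $M_i$.

Initially the known shadows are $\epsilon,a,c$. The first tables result from queries on single symbols, and the one-state hypotheses agree with them. Row 2 makes $b$ known. At row 4, the known shadows are $c^j$ for $j\le k$, and $c^ja,c^jb$ for $j<k$. Rows 5, 6 and 7 add $c^kb$, $c^{k+1}$ and $c^ka$, respectively.

Each hypothesis with more than one state agrees with the corresponding $M_i$ on all traces whose shadow is known at that time. It also rejects the negative counter-examples that its learner currently holds. It therefore agrees with the table.

*The hypotheses are minimal.* After row 1 we always have $T_1(x)=+$ and $T_1(xx)=-$. After row 2 we always have $T_2(ya)=T_2(yb)=+$ and $T_2(b)=-$. So two states are needed, which settles $M_1$, $M_2$ and $M_2'$.

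While learner 1 holds $(c^kb,-)$, its set $S$ contains $\epsilon,c,\dots,c^k$. Hence $T_1(c^jx)=+$ for $j\le k$, and $T_1(c^jb)=+$ for $j<k$. The suffix $c^{k-j}b$ separates $c^j$ from all smaller powers of $c$, and the suffix $x$ separates $x$ from every $c^j$. So $k+2$ states are needed, which is the size of $A_k$ and $A_k'$.

While learner 2 holds $(c^ka,-)$, we likewise have $T_2(c^k)=+$, and $T_2(c^ja)=+$ and $T_2(c^jb)=-$ for $j<k$. The suffixes $c^{k-j}a$ separate the powers of $c$. The trace $y$ is separated from $c^k$ by $a$, and from the smaller powers by $b$. So $B_k$ and $B_k'$ are minimal too.

The run is therefore legal, and it is infinite.

**Remark 7.3.** The proof sketch of [HMNS25b, Theorem 5.10] argues that a counter-example which misleads one learner lets another make progress. In Example 7.2, the progress made in rows 4 and 6 is erased by backtracking in the very next round. Amendment (B) removes the misleading entry at the same time.

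## 8. Conclusion

We gave a short proof of termination and correctness for compositional learning with alphabet refinement, after two amendments that cannot be omitted. Once the learners backtrack together, every infinite run would contain a growing sequence of tables. Minimal hypotheses rule out such a sequence when the tables are truthful, and shortest counter-examples rule it out when they are not.

The proof gives no explicit bound on the number of queries. Finding one, measuring the practical cost of (B), and handling Teachers that return arbitrary counter-examples are left for future work.
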